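\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{reduction}[theorem]{Reduction Rule}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ph}{\varphi}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\Ent}{\operatorname{Ent}}

\title{Solving Quantified Boolean Formulas in $\ph^{\,m-\Omega(\sqrt m)}$ Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Yao recently showed that a quantified Boolean formula (QBF) in prenex CNF with $m$ clauses can be decided in $O^*(1.685^m)$ time and space. We give a deterministic algorithm that uses $O^*(\ph^m2^{-\gamma\sqrt m})$ time and space on every such formula, where $\ph=1.618\ldots$ is the golden ratio and $\gamma>0$ is an absolute constant. With $q$ quantifier blocks, it also runs in $O^*(\ph^m2^{-\gamma m/q})$ time, so the base is strictly below $\ph$ for every fixed $q$. The proof rests on a stability theorem: memoized search comes close to $\ph^m$ states only if the conflict graph is close to a union of a few paths, each processed from one end to the other. We also show that the order $1/q$ of the saving is optimal for constant $q$, unless CNF-SAT on $N$ variables and length $N^2/\log^3N$ can be solved in $O^*((2-\varepsilon)^N)$ time.
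\end{abstract}

\section{Introduction}
The running time of a satisfiability algorithm is usually measured by the number $n$ of variables or the number $m$ of clauses. For Boolean satisfiability (SAT), branching gives $O^*(1.223^m)$ time~\cite{cxz}, where $O^*$ hides factors polynomial in the input length. For bounded clause width, the recent refutations of the exponential-time hypothesis give subexponential time~\cite{openai,claude}.

Quantified Boolean formulas (QBF) are the $\mathsf{PSPACE}$-complete counterpart of SAT. The quantifier prefix restricts the order of branching, and the known bounds are much weaker. Williams~\cite{williams} obtained $O^*(1.709^m)$ time and space by dynamic programming over sets of unsatisfied clauses. Chen and Yao~\cite{cy} lowered this to $O^*(1.685^m)$ by a sharper analysis of a similar memoized search.

No analysis of that search can go below $\ph^m$, where $\ph=(1+\sqrt5)/2$. Take the prefix $\forall x_1\cdots\forall x_{m-1}\exists y$ and the clauses $\neg x_{j-1}\vee x_j\vee y$ for $1\le j\le m$, omitting undefined literals. The number of states then obeys the Fibonacci recurrence. We show that such chains are essentially the only obstacle, and that preprocessing breaks them.

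\subsection{Our contributions}
\begin{theorem}\label{thm:main}
There are a constant $\gamma>0$ and a deterministic algorithm that decides every prenex CNF formula with $m$ clauses and $q$ quantifier blocks in time and space
$$O^*\big(\ph^m\cdot2^{-\gamma\max\{\sqrt m,\;m/q\}}\big).$$
\end{theorem}
The clause width and $q$ are unrestricted. The bound is below $\ph^m<1.6181^m$ by a factor superpolynomial in $m$ for all formulas, and by an exponential factor when $q$ is bounded. Our $\gamma$ is very small, and we do not optimize it.

The proof has three parts. We first bound by $\ph^m$ a weighted count that includes unreachable states. Comparing two choices of the weights then shows that the search loses a constant factor for every existential variable it has passed, and for every departure from the chain structure. Finally, reordering the variables inside blocks forces a long chain to cross many blocks, and hence to pass many existential variables.

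The dependence on $q$ is conditionally tight.
\begin{theorem}\label{thm:lower}
Let $q\ge4$ be even. Suppose QBF with $q$ blocks can be decided in $O^*(c^m)$ time for some $c<\ph^{1-2/q}$. Then for some $\varepsilon>0$, CNF-SAT with $N$ variables and at most $N^2/\log^3N$ literal occurrences can be decided in $O^*((2-\varepsilon)^N)$ time.
\end{theorem}
Without such a SAT algorithm, Theorem~\ref{thm:main} can therefore be improved only by a factor $2^{o(m)}$ for general formulas.

\subsection{Related Work}
\noindent\textbf{Algorithms for QBF}. Our search routine is that of Chen and Yao~\cite{cy}, which goes back to Williams~\cite{williams}. We also follow Chen and Yao in using the conflict graph of Ganian and Szeider~\cite{gs} on prefixes of the formula. In terms of $n$, Santhanam and Williams~\cite{sw} beat exhaustive search when the number of blocks is either small or large.

\noindent\textbf{SAT with unbounded width}. Whether CNF-SAT has an $O^*((2-\varepsilon)^N)$ algorithm remains open; see~\cite{mit}. The new algorithms take $2^{O(L/\sqrt{\log L})}$ time on formulas of length $L$, which does not help at the length in Theorem~\ref{thm:lower}. Hardness at that length is a stronger assumption than hardness of general CNF-SAT.

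\noindent\textbf{Counting independent sets}. The exploration in Section~\ref{sec:count} is in the spirit of Weitz's self-avoiding walk tree~\cite{weitz}. The decision tree in Section~\ref{sec:stab} is an entropy version of the container method of Kleitman and Winston~\cite{kw}.

\subsection{Organization}
Section~\ref{sec:pre} gives notation and reduction rules. Section~\ref{sec:alg} describes the algorithm and proves Theorem~\ref{thm:main}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:end} lists open questions.

\section{Preliminaries}\label{sec:pre}
\noindent\textbf{Notation}. Logarithms are binary, and $[\cdot]$ is the indicator of a statement. We often use $\ph^{-1}+\ph^{-2}=1$. Let $I(G)$ be the number of independent sets of $G$. A path on $r$ vertices has $I\le(2/\ph)\ph^r$, and a cycle on $r$ vertices has $I=\ph^r+(-\ph)^{-r}$.

We write $\Ent$ for Shannon entropy. A nonnegative integer random variable with mean $x$ has entropy at most $\log(3(1+x))$. For a distribution $p$ and reals $c_i$, Gibbs' inequality gives
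\begin{equation}\label{eq:gibbs}
\textstyle\sum_ip_ic_i-\Ent(p)\ge-\log\sum_i2^{-c_i}.
\end{equation}

\noindent\textbf{Problem formulation}. The input is $Q_1x_1\cdots Q_nx_n\,\mathcal F$, where $\mathcal F$ is a CNF with $m$ clauses, and the task is to decide whether it is true. Tautological clauses are discarded. A \emph{block} is a maximal run of equal quantifiers. Permuting a block preserves the truth value.

\begin{reduction}\label{r:mono}
If a variable occurs with only one sign in the unsatisfied clauses, make that literal true if the variable is existential, and false if it is universal.
\end{reduction}

\begin{reduction}\label{r:match}
If $A$ is a minimal set of existential variables that together occur in fewer than $|A|$ clauses, delete $A$ and these clauses.
\end{reduction}
The second rule is the standard matching argument~\cite{al}. By minimality and Hall's theorem, the deleted clauses can be matched to distinct variables of $A$. These variables can satisfy them and occur nowhere else. Bipartite matching applies the rule in polynomial time. Once it no longer applies, the existential variables have distinct \emph{representative} clauses containing them.

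\section{A Faster QBF Algorithm}\label{sec:alg}
\subsection{Algorithm description}
Let $G_i$ be the graph on the clauses in which two clauses are adjacent if one of the first $i$ variables occurs in them with opposite signs. Such a variable \emph{creates} the edge.

\begin{enumerate}
\item Apply Rule~\ref{r:match} exhaustively. For the resulting formula, put $\sigma=\max\{\sqrt m,m/q\}$.
\item Start with $X_0=\varnothing$. For $i=1,\dots,n$, while $G_i-X_0$ has a vertex of degree at least three, add it and three of its neighbors in $G_i-X_0$ to $X_0$. Let $i^*\ge0$ be the last index after which $|X_0|\le\sigma/24$. Reset $X_0$ to its value at that point.
\item The graph $G_{i^*}-X_0$ consists of paths and cycles. Mark every fourth edge of each component with at least 11 edges, allowing one gap of length between 4 and 7 on a cycle. Among the first $i^*$ variables, move those that create a marked edge to the front of their blocks.
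\item Run memoized search on states $(i,R)$, where $R$ is the set of clauses left unsatisfied by the first $i$ variables. If $x_{i+1}$ occurs in $R$ with both signs, evaluate both values and combine them according to $Q_{i+1}$. Otherwise use Rule~\ref{r:mono}, or skip $x_{i+1}$ if it does not occur. A state $(n,R)$ is true exactly when $R=\varnothing$.
\end{enumerate}
All steps preserve the truth value. It remains to bound the number of reachable states for each $i$.

\subsection{Timed conflict graphs}
We use an abstraction that is closed under the operations of our induction.

\begin{definition}
A \emph{system} $\I$ consists of a set $V$ of $m$ vertices and moves $1,\dots,n$. Each move has two disjoint, possibly empty, \emph{sides} contained in $V$. Each side is labeled existential or universal, and $\bar A$ denotes the side opposite to $A$. In the \emph{conflict graph} $G$, vertices $x,y$ are adjacent if they lie on opposite sides of a move. The first such move is the \emph{time} $\tau(x,y)$.
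\end{definition}

\begin{definition}
A \emph{schedule} is a map $t:V\to\{1,\dots,n+1,\infty\}$ with $\min\{t(x),t(y)\}\le\tau(x,y)$ on every edge. Its \emph{survivors} form the independent set $R=t^{-1}(\infty)$. Put $t(A)=\max_{x\in A}t(x)$, with $t(\varnothing)=0$.

A vertex $x\notin R$ is \emph{explained} if it lies on a side $A$ of move $j=t(x)$ such that $A\cap R=\varnothing$ and one of the following holds:
\begin{itemize}
\item some $y\in\bar A$, called a \emph{witness}, has $t(y)>j$;
\item $A$ is existential and $t(\bar A)<j$, in which case $x$ is explained \emph{freely}.
\end{itemize}
An existential side $A$ of move $j$ that meets $R$ is \emph{unserved} if $t(\bar A)\ne j$. The \emph{faults} of $t$ are the unexplained non-survivors and the unserved sides. For an independent set $R$, let $f(R)$ be the least number of faults of a schedule with survivors $R$. Let $S=\{R:f(R)=0\}$.
\end{definition}

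The first $i$ variables of the preprocessed formula give a \emph{prefix system}. Its vertices are the clauses. The sides of move $j$ consist of the clauses containing $x_j$ and $\neg x_j$, respectively, and both are labeled by $Q_j$.

Every reachable state $(i,R)$ has $R\in S$. Indeed, let $t(x)$ be the step at which the search deletes $x$. A deletion at a branching step has a witness, and any other deletion is explained freely. An unsatisfied clause on an existential side is kept only at a branching step, which deletes a clause on the opposite side.

A path is \emph{monotone} if its edge times strictly increase from one end to the other. The \emph{defect} $D$ of a system is the least integer such that deleting at most $D$ vertices of $G$ leaves at most $D$ components, each a monotone path. Our goal is the following stability theorem.

\begin{theorem}\label{thm:stab}
There is a constant $C$ such that every prefix system with $k$ existential moves and $|S|=\ph^m2^{-s}$ satisfies $D+k\le Cs$.
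\end{theorem}

We first explain how to cut out part of a system. An independent set $Y$, disjoint from $K\subseteq V$, \emph{seals} $K$ if for every edge $xv$ with $x\notin K$ and $v\in K$, some neighbor $y\in Y$ of $x$ has $\tau(x,y)\le\tau(x,v)$. In particular, $Y$ has no neighbor in $K$. Obtain $\I[K,Y]$ by emptying all moves that contain a vertex of $Y$, and then deleting all vertices outside $K$. Its conflict graph is $G[K]$.

\begin{lemma}\label{l:seal}
Let $t$ be a schedule for $R$, and suppose $Y=R\setminus K$ seals $K$. Every fault of $t|_K$ in $\I[K,Y]$ is a fault of $t$. It is either a vertex of $K$ or a side whose survivors all lie in $K$.
\end{lemma}
\begin{proof}
Let $v\in K$ lie on side $A$ of move $j$. If the move is emptied, then $A$ meets $Y$, so it did not explain $v$. Otherwise, every $x\in\bar A\setminus K$ satisfies $t(x)\le\tau(x,y)\le j$ for some $y\in Y$, and $\tau(x,y)\ne j$. Removing these vertices does not change whether $t(\bar A)$ is below, equal to, or above $j$.
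\end{proof}

\subsection{A weighted count}\label{sec:count}
Put $w(R)=2^{-f(R)}$ for independent $R$, and $w(R)=0$ otherwise.

\begin{lemma}\label{l:count}
Every system satisfies $Z:=\sum_Rw(R)\le\ph^m$.
\end{lemma}
\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. If $m=1$, then $Z\le3/2$: the vertex cannot be explained unless it lies on an existential side, and then it cannot survive without a fault. Let $m\ge2$. By induction and Lemma~\ref{l:seal}, if $U\ne\varnothing$ and $Y\subseteq U$ seals $V\setminus U$, then
\begin{equation}\label{eq:class}
\sum_{R:\,R\cap U=Y}w(R)\le\ph^{m-|U|}.
\end{equation}

We generate such pairs by a random \emph{exploration} from a root $r$. Order the neighbors of each vertex by time, breaking ties in a fixed way. To explore $x$, mark it visited and scan its neighbors $y$ in order. If $y$ is unvisited, explore it. If $y$ is now selected, then $x$ \emph{stops} and its exploration ends. If $x$ finishes its scan without stopping, it tosses a coin and is \emph{selected} with probability $\ph^{-2}$.

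An outcome $\omega$ has a visited set $U$ and a selected set $Y$. Each selected vertex other than $r$ stops its parent. Let $g$ count the remaining stopped vertices. Multiplying the coin probabilities gives
\begin{equation}\label{eq:prob}
\ph^{-|U|}=\Pr(\omega)\,\ph^{[r\in Y]-g}.
\end{equation}
Every independent set $R$ \emph{guides} one outcome, in which a tossing vertex is selected exactly when it lies in $R$. For that outcome $R\cap U=Y$. Moreover, $Y$ seals $V\setminus U$, since a visited vertex with an unvisited neighbor stopped before reaching it.

\medskip\noindent\textbf{Case 1: $G$ is disconnected}. Let $K$ be a component and $Y=R\setminus K$. Restricting a schedule for $R$ to $\I-K$ creates no fault. Its faults there are vertices outside $K$ or sides meeting $Y$, so they are distinct from those in Lemma~\ref{l:seal}. Hence $f(R)\ge f_{\I-K}(Y)+f_{\I[K,Y]}(R\cap K)$, and induction gives $Z\le\ph^{m-|K|}\ph^{|K|}$.

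\medskip\noindent\textbf{Case 2: a vertex $v$ has exactly one neighbor $u$}. Let $j=\tau(u,v)$, and let $E$ be the set of neighbors $x$ of $u$ with $\tau(u,x)<j$. Define two systems, with weights $w'$ and $w^*$. In $\I'$, delete $v$ and label the side $\{u\}$ of move $j$ universal. In $\I^*$, remove $v$ from all moves except $j$.

Let $t$ be an optimal schedule for $R$. Say that $v$ \emph{pays} if it is an unexplained non-survivor or the only survivor of an unserved side. We use two facts.
\begin{itemize}
\item[(a)] $f_{\I'}(R\setminus\{v\})\le f(R)+[t(u)=j]-[v\text{ pays}]$. Since $\min\{t(u),t(v)\}\le j$, the vertex $v$ can be a witness, or serve a side, only at move $j$. So the only possible new fault is $u$, and only if $t(u)=j$.
\item[(b)] If $v\in R$ or $t(u)=j$, then $w(R)\le w^*(R\cup\{v\})$. Setting $t(v)=\infty$ in $\I^*$ creates no fault. Note here that when $t(u)=j$, move $j$ explained no vertex on the side of $v$.
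\end{itemize}

Fix an independent $X\subseteq V\setminus\{v\}$, and write $X^+=X\cup\{v\}$. Suppose first that $X$ meets $E$, so that $t(u)<j$. If some existential side containing $v$ misses $X$, then $v$ pays in $X^+$. Otherwise it pays in $X$. By (a),
$$w(X)+w(X^+)\le\tfrac32w'(X).$$
If $X$ misses $E$, we claim that
$$w(X)+w(X^+)\le w'(X)+w^*(X^+).$$
This follows from (b) if $w(X)\le w'(X)$. Otherwise (a) shows that an optimal schedule for $X$ has $t(u)=j$ and explains $v$. The explanation must be free, at a move other than $j$. In $X^+$, that side is unserved and has $v$ as its only survivor. Thus $w(X^+)\le w'(X)$ by (a), and $w(X)\le w^*(X^+)$ by (b). This proves the claim.

Now explore $G-v$ from $u$, letting $u$ scan only $E$ and toss no coin. Let $\alpha$ be the probability that $u$ does not stop. Applying \eqref{eq:class} and \eqref{eq:prob} to $\I'$ gives $\sum_{X\cap E\ne\varnothing}w'(X)\le(1-\alpha)\ph^{m-1}$. If $u$ does not stop, then $\ph^{-|U|}\le\Pr(\omega)/\ph$, and $Y\cup\{v\}$ seals the complement of $U\cup\{v\}$ in $\I^*$. So $\sum_{X\cap E=\varnothing}w^*(X^+)\le\alpha\ph^{m-2}$. Altogether,
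$$Z\le\ph^{m-1}+\tfrac12(1-\alpha)\ph^{m-1}+\alpha\ph^{m-2}\le\ph^m.$$

\medskip\noindent\textbf{Case 3: $G$ is a cycle}. For odd $m$ we have $I(G)<\ph^m$. For even $m$ we have $I(G)<\ph^m+1/2$, so it suffices to find one set with $f>0$.

Suppose $\varnothing$ has a schedule without faults. A vertex maximizing $t$ is explained freely. Choose a freely explained vertex $x$ with $j=t(x)$ minimum, and let $A$ be its side. Each $y\in\bar A$ has a witness $z_y$ with $\tau(y,z_y)<j$. The set consisting of $x$ and all $z_y$ is independent because $G$ is bipartite. Every schedule for this set leaves $A$ unserved.

\medskip\noindent\textbf{Case 4: $G$ is connected, has minimum degree at least two, and is not a cycle}. Put $\rho_v=\ph^{-m}\sum_{R\ni v}w(R)$, and explore from a root $r$ minimizing $\rho_r$. By \eqref{eq:class} and \eqref{eq:prob},
$$\ph^{-m}Z-\ph^{-2}\rho_r=\ph^{-m}\sum_Rw(R)\ph^{-[r\in R]}\le\E\ph^{-g}\le1-\ph^{-2}\Pr(g\ge1).$$
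It suffices to prove $\Pr(g\ge1)\ge\rho_r$.

The \emph{first descent} is the path visited before the first toss. It contains all neighbors of its last vertex. Let $J\not\ni r$ be empty or induce a path, and let $r=d_1,\dots,d_l$ be the first descent in $G-J$. Assume that it contains all outside neighbors of $J$, and that $d_l$ is adjacent to some $a\in\{d_1,\dots,d_{l-2}\}$. We claim that in the exploration of $G-J$,
\begin{equation}\label{eq:gain}
\Pr(d_l\text{ is selected and }g\ge1)\ge\rho_r\cdot
\begin{cases}\ph^3/4&\text{if }J=\varnothing,\ a\ne r,\\ \ph/2&\text{if }J=\varnothing,\\ \ph^2/4&\text{always.}\end{cases}
\end{equation}

Let $\pi$ be the probability that $a$ tosses when $G-J-\{d_{l-1},d_l\}$ is explored from $r$. Once $d_l$ is selected, $d_{l-1}$ stops. The two explorations then agree until another vertex scans $d_l$, which makes $g\ge1$. This happens before $a$ can toss. So the probability in \eqref{eq:gain} is at least $\ph^{-2}\pi$.

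To bound $\rho_a$, classify the independent sets $R\ni a$, all of which avoid $d_l$, by three pieces of data:
\begin{itemize}
\item the guided exploration of $G-J-\{d_{l-1},d_l\}$ from $r$, with visited set $U_1$;
\item the guided exploration of $G-J-U_1-d_l$ from $d_{l-1}$, with visited set $U_2$;
\item the set $R\cap J$.
\end{itemize}
Inequality \eqref{eq:class} applies with $U=U_1\cup U_2\cup J\cup\{d_l\}$, because $U$ contains all neighbors of $J\cup\{d_l\}$. A root tosses last, so its factor in \eqref{eq:prob} is at most $2/\ph$ on average, given all other tosses. Hence the sum of $\ph^{-|U_2|}$ is at most $2/\ph$. The sum of $\ph^{-|U_1|}$ over outcomes selecting $a$ is at most $\theta\ph^{-2}\pi$, where $\theta=\ph$ if $a=r$ and $\theta=2/\ph$ otherwise. Therefore
$$\rho_r\le\rho_a\le\theta\ph^{-2}\pi\cdot\frac2\ph\cdot\frac1\ph\cdot\frac{I(G[J])}{\ph^{|J|}},$$
which gives \eqref{eq:gain}.

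Let $c_1,\dots,c_l$ be the first descent in $G$. If $c_l$ has a neighbor other than $c_{l-1}$ and $r$, we are done, since $\ph^3>4$. Otherwise $c_l$ has degree two and closes a cycle through $r$. Let $c_j$ be the last vertex of the descent with degree at least three, and put $J=\{c_{j+1},\dots,c_l\}$. In $G-J$, the root has a neighbor, every other vertex has degree at least two, and the first descent begins with $c_1,\dots,c_j$. So \eqref{eq:gain} applies to $J$.

With probability at least $\ph^{-2}$, neither $c_l$ nor $c_{j+1}$ is selected. The exploration of $G$ then continues as that of $G-J$. This event is disjoint from the selection of $c_l$, so
$$\Pr(g\ge1)\ge\Big(\frac\ph2+\ph^{-2}\cdot\frac{\ph^2}4\Big)\rho_r\ge\rho_r.\qedhere$$
\end{proof}

\subsection{Systems with many states}\label{sec:stab}
Fix a prefix system with $k$ existential moves and $|S|=\ph^m2^{-s}$. By Lemma~\ref{l:count}, $s\ge0$. We prove two inequalities between $D$ and $k$.

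\begin{lemma}\label{l:exist}
There is an absolute constant $C_0$ with $k\le C_0(D+s)$.
\end{lemma}
\begin{proof}
Let $X$ be the deleted set in the definition of $D$. Number each remaining path in the direction of increasing times. At least $k-3D$ existential moves have a representative $v_a$ on a path with $a\ge3$.

For such a move $j$, some $v_b$ with $a\le b\le a+2$ lies on a side $A$ whose opposite side does not contain $v_{b+1}$. Otherwise $v_a$ and $v_{a+3}$ would be adjacent. Call $\{v_{b-2},v_b\}$ the \emph{pattern} of $j$. Suppose $R\in S$ contains it, and take a schedule without faults. Then $t(v_{b-1})<\tau(v_{b-1},v_b)$, so $A$ must be served by a vertex $x\in X$ with $t(x)=j$. Hence $R$ contains the patterns of at most $D$ moves.

Choose greedily $k'\ge(k-3D)/15$ moves whose segments $v_{b-3},\dots,v_{b+1}$ are disjoint. In a uniformly random independent set of $G-X$, each chosen pattern occurs with probability at least $1/32$, given everything outside its segment. If $T$ counts the occurring patterns, then $\Pr(T\le D)\le2^D\,\E2^{-T}\le2^D(63/64)^{k'}$. Thus
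$$\ph^m2^{-s}=|S|\le2^D\cdot(2/\ph)^D\ph^m\cdot2^D(63/64)^{k'}.\qedhere$$
\end{proof}

\begin{lemma}\label{l:defect}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with $D\le\varepsilon k+C_\varepsilon s$.
\end{lemma}
The idea is to reveal vertices until only paths and cycles are unknown. A large defect then either lowers the entropy, or allows many local changes that create faults. Lemma~\ref{l:count} shows that faults are rare.

\begin{proof}
Fix a small $\delta>0$. Draw an independent set $R$ with probability proportional to $4^{-f(R)}$. The normalizing constant is at least $|S|$, so Lemma~\ref{l:count} gives $\E2^{f(R)}\le2^s$. Hence
\begin{equation}\label{eq:mu}
\E f(R)\le s,\qquad\Ent(R)\ge m\log\ph-s.
\end{equation}

Call $K$ \emph{bad} in $R$ if $R\setminus K$ seals it and $R\cap K$ has $f>0$ in $\I[K,R\setminus K]$. By Lemma~\ref{l:seal}, a family of disjoint bad sets has at most $f(R)$ members.

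Call a survivor $v$ \emph{sealed} if $R\setminus\{v\}$ seals $\{v\}$. Then $\{v\}$ is bad in $R$ or in $R\setminus\{v\}$. Setting $t(v)=n+1$ shows $f(R\setminus\{v\})\le f(R)+1$. So the expected number of sealed survivors is at most $s+4s=5s$.

\medskip\noindent\textbf{Revealing vertices}. Consider decision trees that query whether single vertices lie in $R$. At each node, $V$ is partitioned into known survivors $Y$, known non-survivors $H$, and unknown vertices $F$. When a survivor is found, its neighbors join $H$. Put $h=|H|$, and give the node the \emph{credit}
$$c=h\log(\ph/1.245)+|Y|\log(1.24\ph).$$
Choose a tree maximizing $\E c-\Ent(\text{leaf})$, with $c$ evaluated at the leaf. The trivial tree has value zero, so $\Ent(\text{leaf})\le\E c$. Maximality has two consequences at every leaf.

First, $G[F]$ has maximum degree at most two. Otherwise, querying a vertex of degree at least three would improve the tree by \eqref{eq:gibbs}, because
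$$\frac{1.245}\ph+\frac1{1.24\ph}\Big(\frac{1.245}\ph\Big)^3<0.997.$$

Second, take any sequence of distinct vertices of $F$. Let $L_j$ count its non-survivors before the $j$th survivor, or all its non-survivors if there are fewer than $j$ survivors. Conditionally on the leaf,
\begin{equation}\label{eq:gap}
\E L_j\le15j.
\end{equation}
Indeed, query the sequence up to that point, and put $x=\E L_j/j$. This earns expected credit at least $0.378jx$. The answers are determined by $j$ gap lengths, so their entropy is at most $j\log(3(1+x))$. Thus $0.378x\le\log(3(1+x))$, which forces $x\le15$.

Until the last step of the proof, we condition on a leaf. Let $\Gamma[\cdot]$ denote closed neighborhoods in $G[F]$.

\medskip\noindent\textbf{Pockets}. Number a component of $G[F]$ consecutively as $v_1,\dots,v_r$. A position $i$ of degree two is \emph{rising} if $\tau(v_{i-1},v_i)\le\tau(v_i,v_{i+1})$. It is \emph{falling} if $\tau(v_{i-1},v_i)\ge\tau(v_i,v_{i+1})$. On a path, position $0$ also counts as rising, and position $r+1$ as falling.

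On a path, or a cycle of length at least seven, a \emph{pocket} is the set of vertices strictly between a rising position $i$ and a falling position $j\in\{i+2,i+3\}$. Its \emph{anchors} are $v_{i-1}$ and $v_{j+1}$, and its \emph{window} is $v_{i-1},\dots,v_{j+1}$; vertices that do not exist are omitted. A component that is a cycle of length four or six is also a pocket. It has no anchors and is its own window.

The anchors of a pocket $K$ seal it within $G[F]$. Also $I(G[K])>\ph^{|K|}$. By Lemma~\ref{l:count}, once $K$ is sealed in $G$, some independent choice of $R\cap K$ makes it bad.

In a stretch without pockets, a rising position $i$ makes every position of degree two from $i+2$ onward rising and not falling. So every component contains a pocket, except for cycles of length three or five. Let $o$ count these exceptions. Fix a maximal family of pockets whose windows have pairwise distance at least three, and let $N$ be its size.

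Delete $H$, $Y$, the $o$ exceptional cycles, and the at most $10N$ vertices within distance two of a chosen window. At most $2N$ paths remain, and none contains the window of a pocket. In each, delete the first rising interior vertex, if there is one, and its successor. This leaves monotone paths, so
\begin{equation}\label{eq:D}
D\le h+|Y|+5o+14N.
\end{equation}

\medskip\noindent\textbf{Shortening lists}. For each $u\in H$, list its neighbors in $F$ in order of time. For each existential side, list its vertices in $F$ in any order. There are $M=h+2k$ lists. Form $B\subseteq F$ by including each vertex with probability $\beta=10^{-4}$, independently of each other and of $R$.

The \emph{stub} of a list is the part before its first member of $R\cap B$, or the whole list if it has none. It is \emph{long} if it has at least $\ell$ entries, where $\ell=\ell(\delta)\ge3$ is chosen next. Let $\Lambda$ be the union of the long stubs, and put $\lambda=|\Lambda\setminus R|$.

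A stub ends by the $J$th survivor of its list, where $J$ is geometric with mean $1/\beta$ and independent of $R$. By \eqref{eq:gap}, its length $T$ has $\E T\le16/\beta$. Its length and survivors can be described with $O(J\log(T+2))$ bits. By Cauchy--Schwarz,
$$\E\big([T\ge\ell]\,J\log(T+2)\big)=O(\ell^{-1/2}\log\ell).$$
Also $\Pr(T\ge\ell)=O(1/\ell)$, so the entropy of $[T\ge\ell]$ tends to zero. We can therefore choose $\ell$, depending only on $\delta$, such that
$$\Ent(\Lambda,R\cap\Lambda)\le\delta M,\qquad\E|R\cap\Lambda|\le\delta M.$$

Deleting a vertex from paths and cycles adds at most one path, and $2/\ph^2<0.78\cdot0.995$. Cycles of length $r\in\{3,5\}$ have $I<0.995\ph^r$, and there are at most $N$ other components. Counting independent sets of $G[F]-(\Lambda\setminus R)$ thus gives, at this leaf,
\begin{equation}\label{eq:ent}
\Ent(R)\le\delta M+|F|\log\ph+N\log(2/\ph)+\E\lambda\log0.78+o\log0.995.
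\end{equation}

\medskip\noindent\textbf{Choosing blockers}. Condition further on $B$ and $R\cap B$, which fixes all stubs. Call the vertices of $F\setminus(\Lambda\cup\Gamma[B])$ \emph{available}. Process the vertices $u\in H$ one at a time. The \emph{blocker} $p(u)$ is the first neighbor of $u$, if any, that either lies in $Y$, or is available and neither equal nor adjacent to an earlier blocker.

The \emph{targets} are the $N$ chosen pockets and the singletons of $Y$. A pocket is \emph{live} if all vertices of its window are available and none is equal or adjacent to a blocker. A singleton of $Y$ is live if its vertex is not a blocker. Let $b$ be the number of live targets. Each blocker and each vertex of $\Lambda$ disqualifies at most one target. Hence
\begin{equation}\label{eq:targets}
N+|Y|\le b+h+|\Lambda|+\nu,
\end{equation}
where $\nu$ counts the windows meeting $\Gamma[B]$. Averaged over $B$, we have $\E\nu\le8\beta N$.

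\medskip\noindent\textbf{Sealing a live target}. Say that $u\in H$ \emph{guards} a live target $K$ if its stub meets $K$, or if $K$ consists of its first neighbor in $Y$. Then $p(u)$ exists and precedes all vertices of $K$ among the neighbors of $u$. Long stubs contain no available vertex, so $u$ guards at most $\ell$ targets.

Let $Q_K$ consist of the window of $K$, if $K$ is a pocket, and of the blockers in $F$ of its guards. Construct $R'$ from $R$ by removing $\Gamma[Q_K]$, and then adding these blockers and the anchors of $K$. The resulting set is independent, and $R'\setminus K$ seals $K$. Indeed, neighbors of $K$ in $F$ are handled by anchors, and guards by their blockers. Every other neighbor has an earlier neighbor in $R\cap B$ or in $Y\setminus K$.

If $K$ is a pocket, also add an independent subset of $K$ that makes it bad. Since $\Gamma[Q_K]$ misses $B$, the set $R'$ is consistent with our conditioning.

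We now bound $f(R')-f(R)$. Fix an optimal schedule $t$ for $R$. \emph{Attribute} each explained vertex to one of its witnesses, or to the side that explains it freely. The \emph{agents} of $K$ are:
\begin{itemize}
\item the vertices of $\Gamma[Q_K]$;
\item the vertices of $H$ whose stubs meet $Q_K$;
\item the existential sides that miss $R$ and meet $Q_K$.
\end{itemize}
The \emph{price} of $K$ is the sum, over its agents, of two plus the number of vertices attributed to the agent.

Define $t'=\infty$ on $R'$. For $x\notin R'$, let $t'(x)$ be the minimum of $t(x)$, $n+1$, and the times of the edges from $x$ to $R'$. This is a schedule, and every vertex whose value decreases is an agent. A new fault is one of the following:
\begin{itemize}
\item a vertex whose value decreased, or the one side that this vertex served;
\item a vertex whose attributed witness has decreased in value;
\item an existential side that missed $R$ but meets $R'$, or a vertex it explained freely.
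\end{itemize}
No other explanation is lost. In particular, a witness with $t'(y)>j$ guarantees that the opposite side of move $j$ misses $R'$. So $f(R')-f(R)$ is at most the price of $K$.

Each agent has at most $\ell$ vertices of $F$ attributed to it. For an agent in $F$, this follows from the degree bound. For any other agent, these vertices lie in its stub, which is not long. At most $h$ vertices of $H$ are attributed altogether.

Each vertex lies in at most $\ell$ sets $Q_K$, so each agent belongs to at most $\ell^2$ targets. Also $\sum_K|Q_K|\le6b+\ell h$. The total price of all live targets is therefore $O(\ell^3(b+M))$.

Suppose $b>\delta M$. Then, for every $R$, at least half of the live targets have price at most some constant $C_1=O(\ell^3/\delta)$. For a fixed $K$, restrict the map $R\mapsto R'$ to those $R$ for which $K$ has price at most $C_1$. It changes only the fixed set $\Gamma[Q_K]$, of size at most $C_1$, so it is at most $2^{C_1}$-to-one. It lowers probabilities by a factor of at most $4^{C_1}$. Hence the conditional expected number of bad chosen pockets plus sealed survivors is at least $8^{-C_1}b/2$.

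\medskip\noindent\textbf{Combining the bounds}. Now take expectations over everything. The expected number of bad chosen pockets plus sealed survivors is at most $6s$, so
\begin{equation}\label{eq:b}
\E b\le\delta\,\E M+12\cdot8^{C_1}s.
\end{equation}
Combine \eqref{eq:mu} and \eqref{eq:ent} with $\Ent(\text{leaf})\le\E c$. The terms $m\log\ph$ cancel, leaving
$$-s\le\E\big(\delta M+(N+|Y|)\log1.24-N\log(0.62\ph)-h\log1.245+\lambda\log0.78+o\log0.995\big).$$
Substitute \eqref{eq:targets}. The coefficients of $N,h,\lambda,o$ become, respectively,
$$8\beta\log1.24-\log(0.62\ph),\qquad\log\tfrac{1.24}{1.245},\qquad\log(1.24\cdot0.78),\qquad\log0.995.$$
All four are below $-1/250$. Therefore
$$\E(N+h+\lambda+o)\le250\,(s+\E b+2\delta\,\E M).$$

Use \eqref{eq:b} and $M=h+2k$. For $\delta\le1/1500$, the terms in $\E h$ on the right can be absorbed into the left side. That side is then $O(\delta k)+O_\delta(s)$, where the first implied constant is absolute. By \eqref{eq:targets} and $\nu\le N$, we have $|Y|\le b+h+|\Lambda|$, so $\E|Y|$ obeys a bound of the same form. Averaging \eqref{eq:D} and taking $\delta$ small proves the lemma.
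\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Apply Lemma~\ref{l:defect} with $\varepsilon=1/(2C_0)$, and substitute Lemma~\ref{l:exist}. This gives $D=O(s)$, and then $k=O(s)$.
\end{proof}

\subsection{The running time}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\gamma\le\log\ph$, the claimed bound is nondecreasing in $m$ and $q$. We may therefore use their values after Step~1, and assume $m\ge4$. By Theorem~\ref{thm:stab}, it suffices to show that $D+k\ge\sigma/96$ for the prefix system of every index $i$.

If $i>i^*$, reordering has not changed the edges of $G_i$. Step~2 found more than $\sigma/96$ vertex-disjoint copies of $K_{1,3}$ in it. Each must lose a vertex, so $D>\sigma/96$.

Let $i\le i^*$, and put $q'=\min\{q,\sqrt m\}=m/\sigma$. The first $i$ variables span at most $2k+1$ blocks. If they span more than $q'$ blocks, then $q'=\sigma=\sqrt m$ and $k>(\sigma-1)/2\ge\sigma/4$. So assume that they span at most $q'$ blocks.

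We claim that a monotone path in $G_i-X_0$ has at most ten edges with times in any one block. Otherwise, eleven such edges are consecutive. They include two marked edges and, between them, an edge $e$ disjoint from all marked edges. The edges created by one variable form a complete bipartite graph. Within these paths and cycles, a variable that creates a marked edge therefore creates only edges touching it, and does not create $e$. After Step~3, the time of $e$ exceeds the times of both marked edges. This contradicts monotonicity.

Such a path thus has at most $11q'$ vertices. Deleting $X_0$ and the set in the definition of $D$ leaves at most $D+|X_0|$ of these paths. Hence $m\le12q'(D+|X_0|)$. Since $|X_0|\le\sigma/24$, we obtain $D\ge\sigma/24$.
\end{proof}

\section{A Lower Bound by the Number of Blocks}\label{sec:lower}
The reduction lets the universal player choose an assignment using many short chains. Existential challenges between the steps force that player to respect an encoding.

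\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\ell=q/2$, and let $\psi$ be the given CNF, with no empty clause. At least $\ph^{\ell-1}$ binary strings of length $\ell-1$ have no two consecutive zeros. Consider matrices with $b$ such rows, for a large constant $b$. For some $a_1,\dots,a_{\ell-1}$, at least $\ph^{(\ell-1)b}/(b+1)^\ell$ of them have exactly $a_j$ zeros in column $j$, for every $j$. Let $r$ be the logarithm of this quantity, rounded down. Split the variables of $\psi$ into groups of at most $r$. Encode the assignments of each group by distinct matrices with these column counts.

For each group $g$, row $a$ and level $1\le j\le\ell$, create a \emph{token} clause $\neg x_{g,a,j-1}\vee x_{g,a,j}$. The variables exist only for levels $1,\dots,\ell-1$, and undefined literals are omitted. A token is \emph{open} if these literals are false.

A \emph{term} is a set of tokens, and a \emph{test} is a list of terms. We use the following tests.
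\begin{itemize}
\item For $j<\ell$, each group has one test of level $j$. Its terms are all sets of $b-a_j$ tokens of level $j+1$ in that group.
\item Each clause of $\psi$ has one test of level $\ell$. For every group assignment that satisfies the clause, it has one term: the tokens at the zeros of the encoding matrix.
\end{itemize}
There are $O(N^2/\log^3N)$ terms, counted with repetition, each of constant size.

For $j=1,\dots,\ell-1$, quantify all $x_{g,a,j}$ universally, and then one bit $z_j$ existentially. Next, in binary, the existential player names a test, the universal player names a term, and the existential player names a token or a dummy. Extend each token clause by literals saying that this token was not named. Add constraints expressing two conditions:
\begin{itemize}
\item the level of the named test is the first $j$ with $z_j=1$, or $\ell$ if there is none;
\item if the named term belongs to that test, then the named token belongs to the term.
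\end{itemize}
Against a legal test, the universal player wins exactly when some term of the test is entirely open.

These constraints need only $o(N)$ clauses. We use the standard fact that a table $T$ from $d$ bits to $d'$ bits has an encoding with $O((d+d')2^{d/2})$ clauses; see~\cite{kps} for sharper bounds. To encode $y=T(x',x'')$, with the input split into halves, introduce variables $w_u$ and clauses expressing $w_u\Rightarrow(x'=u)$. For each value $v$ of $x''$, output position $i$ and bit $e$, add the clause
$$(x''\ne v)\ \vee\ (y_i\ne e)\ \vee\bigvee_{u:\,T(u,v)_i=e}w_u.$$
Looking up the level of a test, and the test and tokens of a term, thus takes $O(N/\sqrt{\log N})$ clauses. The remaining comparisons take polylogarithmically many by Tseitin's encoding. All auxiliary variables join the last block. The formula has $q$ blocks and $m=\ell bN/r+o(N)$ clauses.

Suppose $\psi$ is satisfiable. The universal player plays the matrices of a satisfying assignment, column by column. If some $z_j$ is set to $1$, this player sets all later columns to zero, leaving $b-a_j$ open tokens of level $j+1$ in every group. Otherwise, all tokens at zeros of the matrices are open. In both cases every legal test has an open term, so the QBF is false.

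Suppose $\psi$ is unsatisfiable. The existential player sets $z_j=1$ as soon as some group has more than $a_j$ zeros in column $j$, and wins by naming that group's test. If this never happens, each group has at most one encoding matrix whose zero tokens are all open. Extend the corresponding group assignments to a full assignment, and name the test of a clause that it falsifies. This test has no open term, so the QBF is true.

Finally, $r/(\ell b)\to(1-2/q)\log\ph$ as $b\to\infty$. For large $b$, we therefore have $c^m=O((2-\varepsilon)^N)$ for some $\varepsilon>0$.
\end{proof}

\section{Conclusion}\label{sec:end}
After a matching reduction and a reordering inside blocks, memoized search decides QBF in $O^*(\ph^{\,m-\Omega(\sqrt m+m/q)})$ time and space. For constant $q$, the term $m/q$ has the right order if CNF-SAT of length $N^2/\log^3N$ requires $2^{N-o(N)}$ time. We leave open whether $\sqrt m$ can be increased, and whether a comparable running time is possible in polynomial space.

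\end{document}
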